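# The Joint Cost of Delay and Non-Convexity in Fixed Dimension: Randomized Algorithms and Lower Bounds for Quasar-Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dynamic regret bound of Lara and Vega for Lipschitz $\kappa$-quasar-convex losses contains the product $dV/\kappa$ of the delay, the path variation and the degree of non-convexity. We ask whether these costs must multiply, in a fixed dimension $p$ and with exact time-stamped gradients. Already in the plane, the product is unavoidable for deterministic algorithms. Over long horizons it is also unavoidable for randomized algorithms that know only the total path variation. It can be avoided by a randomized algorithm that knows per-round drift bounds with sum $V$, provided that each loss is fixed before the current decision is drawn. Up to a logarithm and constants depending on $p$, the regret is then at most $(d+d^{1-1/p}/\kappa)(1+V)$. In the plane it is $d(1+V)$, which is optimal and independent of $\kappa$. Finally, we construct losses with nested valleys. Against adaptive adversaries, they show that a polynomial dependence on $\kappa$ returns in dimension three, and that the delay $d=\kappa^{-\beta}$ needed to absorb it has an exponent $\beta$ between $p-\log_2p-3$ and $p$.

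## 1 Introduction

In online optimization, a player picks points $x_t$ in a convex set $\mathcal X\subset\mathbb R^p$ of radius at most $R$ and pays $f_t(x_t)$. In a changing environment, the performance and the amount of change are measured by the non-stationary regret and the path variation,
$$R_T^{NS}=\sum_{t=1}^T\big(f_t(x_t)-f_t(x_t^*)\big),\qquad V_T=\sum_{t=1}^{T-1}\|x_{t+1}^*-x_t^*\|,$$
where $x_t^*$ minimizes $f_t$ on $\mathcal X$.

Lara and Vega [8] brought two further difficulties together: gradients arrive up to $d$ rounds late, and the losses are only $\kappa$-quasar-convex. For $L$-Lipschitz losses, their tuned delayed gradient method satisfies
$$R_T^{NS}=\mathcal O\Big(\frac L\kappa\sqrt{dTR(R+V_T)}\Big)+\frac{L(d-1)V_T}{\kappa}.\tag{1.1}$$
They single out the last term because no step-size affects it [8, Remark 4.4]. In the nontrivial range $dV_T\le RT$ it is the smaller of the two, and it looks like a natural barrier. A displacement of the minimizer goes unnoticed for $d$ rounds, and non-convexity magnifies its cost by $1/\kappa$ in each of them.

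We study when this barrier is real. Our results are the following.

1. **When the costs multiply.** For every $p\ge2$, a deterministic player pays order $LdV_T/\kappa$, even if the minimizer has a small known speed (Theorem 5.2). Over long horizons, so does a randomized player who knows only a bound on $V_T$ (Theorem 5.3).
2. **When they do not.** Suppose that the player is randomized, knows a bound on the drift in each round, and faces an adversary who cannot see the current decision. Up to a logarithm and a constant depending on $p$, the factor $d/\kappa$ drops to $d+d^{1-1/p}/\kappa$, and to $d$ in the plane. The square-root term of (1.1) also disappears (Theorem 4.3).
3. **How far this can go.** For $p\ge3$, an adaptive adversary forces a polynomial dependence on $\kappa$ under slow drift. For $p\ge8$ and $d\ge1/\kappa$, it forces the factor $d^{1-1/k}/\kappa$, up to a logarithm, with $k=p-4-\lceil\log_2p\rceil$ (Theorem 5.5 and Corollary 5.6).

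The idea behind the second result is that the rounds spent waiting can be spread over all plausible minimizers. One of them lands at relative distance about $d^{-1/p}$ from the true one. There, a large loss forces a gradient that rules out much of the plausible set.

Section 2 reviews earlier work, and Section 3 collects the tools. Section 4 contains the algorithm and its analysis. Section 5 constructs the hard functions and proves the lower bounds. Section 6 lists what remains open.

## 2 State of the Art and Related Work

For convex losses without delay, Yang et al. [18] obtained regret $\mathcal O(1+V_T)$ from full information, and from gradients when the losses are smooth and their gradients vanish at the minimizers. With delays and arbitrary comparators of path length $P_T$, the optimal rate is $\sqrt{dT(1+P_T)}$ by Wan et al. [17]; see [13, 15] for recent work on delays. Lower bounds for arbitrary comparators do not bound the regret against slowly moving minimizers, and they involve no $\kappa$.

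For quasar-convex losses, Pun and Shames [12] treated the undelayed problem and [8] the delayed one. We know of no bound better than (1.1) for the Lipschitz class with delays. The lower bounds in [7, 16] concern the minimization of one fixed function.

Our algorithm builds on cutting-plane ideas. For a fixed hidden point, Gollapudi et al. [5] bound the sum of the distances to the returned hyperplanes, and the optimal order $\sqrt p$ is now known [6, 19]. The volumes of parallel bodies that we use as a potential come from Liu, Paes Leme and Schneider [10]. Cutting and then inflating an interval to follow a moving target appears in [11]. Our planar rule uses the Steiner point argument of Bubeck et al. [1]. Randomized cutting planes were applied to a single star-convex function by Lee and Valiant [9].

Bounds of the type in [5, 6, 19] control the linearized loss, and passing from it to a quasar-convex loss costs $1/\kappa$. The new step in Theorem 4.3 is to reduce or avoid this cost.

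| Work | Player | Drift information | Dimension | Regret |
|---|---|---|---|---|
| [8] | deterministic | total | any | $\mathcal O((\sqrt{dTV}+dV)/\kappa)$ |
| Thm 5.3 | randomized | total | $p\ge2$ | $\Omega(dV/\kappa)$ |
| Thms 4.3, 5.2 | deterministic | per round | $p\ge2$ | $\tilde\Theta(dV/\kappa)$ |
| Thms 4.3, 5.2 | randomized | per round | $p=2$ | $\tilde\Theta(dV)$ |
| Thm 4.3 | randomized | per round | any | $\tilde{\mathcal O}((d+d^{1-1/p}/\kappa)V)$ |
| Cor. 5.6, $d\ge1/\kappa$ | randomized | per round | $p\ge8$ | $\tilde\Omega((d+d^{1-1/k}/\kappa)V)$ |

*Table 1. Here $L=R=1$, $V\gtrsim1$ and $k=p-4-\lceil\log_2p\rceil$. Tildes hide logarithms and constants depending on $p$. The lower bounds require $T/V$ to be large enough, as specified in Section 5.*

## 3 Preliminaries

We write $\mathbb B$ for the closed unit ball, $|K|$ for volume, $h_K$ for the support function, and $W_K(n)=h_K(n)+h_K(-n)$ for the width. A convex body is a compact convex set with nonempty interior. The positive constants $c,C$ are absolute, while $c_p,C_p$ depend only on $p$. They may change from line to line.

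A continuously differentiable function $f$ is *$\kappa$-quasar-convex* on $\mathcal X$ with respect to a minimizer $x^*$, where $\kappa\in(0,1]$, if
$$\langle\nabla f(x),x-x^*\rangle\ge\kappa\,(f(x)-f(x^*))\qquad\text{for all }x\in\mathcal X.\tag{3.1}$$

We use two classical facts. A convex body $K$ with centroid $0$ satisfies $-K\subset pK$. For convex bodies $K,M$ and any point $z$, the Rogers–Shephard inequality [14] gives
$$|K+M|\,|K\cap(z-M)|\le4^p|K|\,|M|.\tag{3.2}$$

**Lemma 3.1.** *Let $K$ be a convex body with centroid $0$, and let $n,x\in\mathbb R^p$. If $\langle n,y-x\rangle\ge0$ for some $y\in\frac12K$, then*
$$W_K(n)\le\frac{C_p}{|K|}\int_K\langle n,z-x\rangle_+\,dz.$$

*Proof.* Put $h=h_K(n)$, $W=W_K(n)$ and $\lambda=1/(4p+4)$. Then $\lambda W\le h/4$ and $\langle n,x\rangle\le h/2$. Let $z_0$ maximize $\langle n,\cdot\rangle$ on $K$. On the subset $z_0+\lambda(K-z_0)$, of volume $\lambda^p|K|$, we have $\langle n,z-x\rangle\ge h/2-\lambda W\ge\lambda W$. ∎

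For a nonempty compact convex set $K$ and $w>0$, define
$$\Psi(K)=\int_0^R\ln|K+s\mathbb B|\,ds,\qquad G(w)=\int_0^w\ln(1+R/s)\,ds\le w\big(1+\ln(1+R/w)\big).$$

**Lemma 3.2.** *Let $K\subset R\mathbb B$ be a convex body, and let $K'\subset K$ be nonempty, compact and convex. Then*
$$\frac1{|K|}\int_K\operatorname{dist}(z,K')\,dz\le2\cdot4^p\big(\Psi(K)-\Psi(K')\big),\qquad\Psi(K'+w\mathbb B)\le\Psi(K')+pG(w).$$
*Moreover, the values of $\Psi$ on subsets of $R\mathbb B$ differ by at most $pG(R)\le2pR$.*

*Proof.* Let $Y$ and $\xi$ be independent and uniform on $K$ and $s\mathbb B$. By (3.2), the density of $Y+\xi$ is at most $4^p/|K+s\mathbb B|$. If $\operatorname{dist}(Y,K')>2s$, then $Y+\xi\notin K'+s\mathbb B$. Hence
$$\mathbb P\big(\operatorname{dist}(Y,K')>2s\big)\le4^p\Big(1-\frac{|K'+s\mathbb B|}{|K+s\mathbb B|}\Big)\le4^p\ln\frac{|K+s\mathbb B|}{|K'+s\mathbb B|}.$$
Integration over $s\in(0,R)$ gives the first inequality.

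Next, $K'+(R+s)\mathbb B$ lies in a translate of $(1+R/s)(K'+s\mathbb B)$, so
$$\Psi(K'+w\mathbb B)-\Psi(K')=\int_0^w\ln\frac{|K'+(R+s)\mathbb B|}{|K'+s\mathbb B|}\,ds\le pG(w).$$
The last claim follows from $|s\mathbb B|\le|M+s\mathbb B|\le|(R+s)\mathbb B|$ for nonempty $M\subset R\mathbb B$. ∎

**Lemma 3.3.** *Let $X_1,\dots,X_m$, with $m\le d$, be nonnegative and adapted to a filtration $(\mathcal G_t)$. If $\mathbb P(X_t>0\mid\mathcal G_{t-1})\le\pi$ for all $t$, then*
$$\sum_t\mathbb EX_t\le(2+4d\pi)\,\mathbb E\max_tX_t.$$

*Proof.* Toss independent coins with success probability $q=1/(1+2d\pi)$. Mark $t$ if its coin succeeds and $X_t>0$. Given $\mathcal G_t$ and the first $t$ coins, a later index is marked with probability at most $dq\pi\le\frac12$. Therefore
$$\mathbb E\max_tX_t\ge\sum_t\mathbb E\big[X_t\mathbf 1\{t\text{ is the last marked index}\}\big]\ge\frac q2\sum_t\mathbb EX_t.\qquad∎$$

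## 4 Main Results

In round $t$, the adversary fixes $f_t$ and $x_t^*$, and then the player draws $x_t$. The adversary is *adaptive*: it may use $x_1,\dots,x_{t-1}$, but not $x_t$. The pair $(t,\nabla f_t(x_t))$ can be used from round $t+d_t$ on, where $1\le d_t\le d$ and $d$ is known.

**Assumption 4.1.**

- (A1) $\mathcal X\subset R\mathbb B$ is a convex body.
- (A2) Each $f_t$ is $\kappa$-quasar-convex with respect to $x_t^*$, and $\|\nabla f_t\|\le L$ on $\mathcal X$.
- (A3) The player knows numbers $v_1,\dots,v_T>0$ with $\|x_{t+1}^*-x_t^*\|\le v_t$.

Conditions (A1) and (A2) are the Lipschitz setting of [8], with a full-dimensional feasible set. Condition (A3) is stronger than knowing $V_T$, and Theorem 5.3 shows that the difference matters. We put
$$V=\sum_{t=1}^Tv_t,\qquad\mathcal V=R+V\ln(e+RT/V).$$

Split the rounds into blocks $I_b=\{(b-1)d+1,\dots,bd\}\cap\{1,\dots,T\}$. Let $w_b$ be the sum of the $v_t$ over $I_b\cup I_{b+1}\cup I_{b+2}$. Let $n_t(x)$ be the unit vector in the direction of $\nabla f_t(x)$, or $0$ if this gradient vanishes, and put $n_t=n_t(x_t)$.

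> **Algorithm 1: Delayed sampling and cutting**
>
> 1. Set $K_1=K_2=\mathcal X$.
> 2. In block $b$, draw the decisions independently from a distribution $\mu(K_b)$.
> 3. Before block $b+2$, when all gradients of block $b$ have arrived, set
> $$K_b'=\{z\in K_b:\langle n_t,z-x_t\rangle\le w_b\text{ for all }t\in I_b\},\qquad K_{b+2}=(K_b'+w_b\mathbb B)\cap\mathcal X.$$

We measure the progress made in block $b$ by
$$D_b(z)=\max_{t\in I_b}\langle n_t,z-x_t\rangle_+,\qquad P_b=\frac1{|K_b|}\int_{K_b}D_b(z)\,dz.$$
In the analysis, Step 3 is also carried out for the last two blocks.

**Lemma 4.2.** *Under (A1)–(A3), each $K_b$ is a convex body containing $x_t^*$ for all $t\in I_b$. In every realization, $\sum_bP_b\le C_p\mathcal V$.*

*Proof.* Any two minimizers from blocks $b,b+1,b+2$ are within distance $w_b$, and $\langle n_t,x_t^*-x_t\rangle\le0$ by (3.1). By induction, the minimizers of block $b$ lie in $K_b'$, and those of block $b+2$ lie in $K_{b+2}$. The latter set has nonempty interior because $w_b>0$.

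The function $D_b$ is $1$-Lipschitz and at most $w_b$ on $K_b'$. Hence Lemma 3.2 gives
$$P_b\le w_b+2\cdot4^p\big(\Psi(K_b)-\Psi(K_{b+2})+pG(w_b)\big).$$
The differences telescope over the even and over the odd blocks. Finally, $\sum_bw_b\le3V$, and $\sum_bG(w_b)\le TG(3V/T)\le C\mathcal V$ by concavity. ∎

We consider three sampling rules for a body $K$ with centroid $z_K$.

**(C) Centroid rule.** Play $z_K$.

**(U) Uniform rule.** Draw uniformly from $z_K+(1-\delta)(K-z_K)$, where $\delta=\frac14d^{-1/p}$.

**(P) Planar rule, for $p=2$.** Let $e,e^\perp$ be an orthonormal basis such that $K$ has its minimal width in the direction $e^\perp$. Fix a smooth probability density $\rho$ supported in $\frac12\mathbb B$. For a nonempty compact convex set $M$, put
$$y_\pm(M)=\int\nabla h_M(\theta)\,\rho(\theta\mp e)\,d\theta=-\int h_M(\theta)\,\nabla\rho(\theta\mp e)\,d\theta.\tag{4.1}$$
These points lie in $M$, since $\nabla h_M(\theta)$ is the maximizer of $\langle\theta,\cdot\rangle$ on $M$ for almost every $\theta$. With probability $\frac13$ each, play $z_K$, a uniform point of $[z_K,y_+(K)]$, or a uniform point of $[z_K,y_-(K)]$.

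None of the rules uses $\kappa$ or $L$.

**Theorem 4.3.** *Under (A1)–(A3), Algorithm 1 satisfies the following bounds against every adaptive adversary.*

1. *With rule (C), $\;R_T^{NS}\le C_pL\,\dfrac d\kappa\,\mathcal V$.*
2. *With rule (U), $\;\mathbb ER_T^{NS}\le C_pL\Big(d+\dfrac{d^{1-1/p}}\kappa\Big)\mathcal V$.*
3. *With $p=2$ and rule (P), $\;\mathbb ER_T^{NS}\le CLd\,\mathcal V$.*

*Proof.* Fix a block $b$ and condition on the history before it. Write $K=K_b$, and translate so that $z_K=0$. Put $u_t=x_t^*\in K$ and normalize $f_t(u_t)=0$. Sums over $t$ run through $I_b$. The symbol $\mathbb E_t$ denotes expectation given everything that precedes the draw of $x_t$, including $f_t$ and $u_t$. By Lemma 3.1,
$$W_K(n_t)\le C_pP_b\quad\text{whenever }\langle n_t,y-x_t\rangle\ge0\text{ for some }y\in\tfrac12K.\tag{4.2}$$

**1. Centroid rule.** By (3.1) and (4.2), $f_t(0)\le LW_K(n_t)/\kappa\le C_pLP_b/\kappa$. Lemma 4.2 gives the claim.

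**2. Uniform rule.** Let $K_0=(1-\delta)K$, and let $\xi$ be an independent uniform point of $K_0$. Then
$$\mathbb E_tf_t(x_t)=\mathbb E_tf_t(\xi/2)+\mathbb E_t\big[f_t(\xi)-f_t(\xi/2)\big].$$
We bound the two terms separately.

*The loss at central points.* For $r\in[2\delta,1]$, the point $z_{t,r}=u_t+r(\xi/2-u_t)$ is uniform on
$$A_{t,r}=(1-r)u_t+\tfrac r2K_0\subset(1-\tfrac r2)K\subset K_0.$$
We integrate along the segment from $z_{t,2\delta}$ to $\xi/2$, and apply (3.1) only at $z_{t,2\delta}$. Since $\xi/2$ and $u_t$ lie in $K$, this gives
$$f_t(\xi/2)\le L\int_{2\delta}^1W_K\big(n_t(z_{t,r})\big)\,dr+\frac{2\delta L}\kappa\,W_K\big(n_t(z_{t,2\delta})\big).\tag{4.3}$$

Fix $r$, and let $X_t=W_K(n_t)\mathbf 1\{x_t\in A_{t,r}\}$. The event in the indicator has conditional probability $\pi=(r/2)^p\ge\delta^p$, and
$$\mathbb E_tX_t=\pi\,\mathbb E_tW_K\big(n_t(z_{t,r})\big).$$
On this event $x_t=u_t+r(y-u_t)$ for some $y\in\frac12K$, so
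$$\langle n_t,y-x_t\rangle=\tfrac{1-r}r\langle n_t,x_t-u_t\rangle\ge0.$$
Thus $X_t\le C_pP_b$ by (4.2). As $\delta^{-p}=4^pd$, Lemma 3.3 yields
$$\sum_t\mathbb EW_K\big(n_t(z_{t,r})\big)\le C_p(2/\pi+4d)\,\mathbb EP_b\le C_pd\,\mathbb EP_b.$$
Together with (4.3), this shows that
$$\sum_t\mathbb Ef_t(\xi/2)\le C_pLd\,(1+\delta/\kappa)\,\mathbb EP_b.\tag{4.4}$$

*The cost of sampling near the boundary.* Let $\gamma$ be the gauge of $K_0$, and put $Y(x)=\frac12(3-\gamma(x))x$. The change of variables $x=r\xi$ gives
$$\begin{aligned}\mathbb E_t\big[f_t(\xi)-f_t(\xi/2)\big]&=\int_{1/2}^1r^{-p-1}\,\mathbb E_t\big[\langle\nabla f_t(x_t),x_t\rangle\mathbf 1\{\gamma(x_t)\le r\}\big]\,dr\\&\le2^{p+1}L\,\mathbb E_t\big[(1-\gamma(x_t))\langle n_t,x_t\rangle_+\big]\\&=2^{p+2}L\,\mathbb E_t\langle n_t,Y(x_t)-x_t\rangle_+.\end{aligned}\tag{4.5}$$

The map $Y$ preserves rays and sends the gauge value $s\in[0,1]$ to $s(3-s)/2\in[s,1]$, with derivative at least $\frac12$. Hence $Y(x_t)$ lies in $K_0$ and has density at most $2/|K_0|$.

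Let $S=\delta(K\cap-K)$. This set is symmetric, $K_0+S\subset K$, and $|S|\ge(\delta/p)^p|K|$. For $z\in K$, define
$$X_t(z)=\langle n_t,z-x_t\rangle_+\mathbf 1\{z\in Y(x_t)+S\}\le D_b(z).$$
By Jensen's inequality, $\langle n_t,Y(x_t)-x_t\rangle_+\le|S|^{-1}\int_KX_t(z)\,dz$. For each $z$, Lemma 3.3 applies with $\pi=2|S|/|K_0|$. Integrating over $z$, we get
$$\sum_t\mathbb E\langle n_t,Y(x_t)-x_t\rangle_+\le\Big(\frac{2|K|}{|S|}+\frac{8d|K|}{|K_0|}\Big)\mathbb EP_b\le C_pd\,\mathbb EP_b.$$
The claim follows from this bound, (4.4), (4.5) and Lemma 4.2.

**3. Planar rule.** Write $y_\pm=y_\pm(K)$, $a=W_K(e^\perp)$ and $Q_b=\max_\pm D_b(y_\pm)$.

*The cost of leaving the centroid.* For $y\in\{y_+,y_-\}$, integration by parts gives
$$\int_0^1\big(f_t(ry)-f_t(0)\big)\,dr=\int_0^1\langle\nabla f_t(ry),y-ry\rangle\,dr.$$
Hence $\mathbb E_tf_t(x_t)\le f_t(0)+L\,\mathbb E_tQ_b$.

The functional $\Omega(M)=\int_{2\mathbb B}h_M$ is monotone and translation invariant. It satisfies $0\le\Omega\le CR$ on subsets of $\mathcal X$, and $\Omega(M+w\mathbb B)=\Omega(M)+Cw$. Since $y_\pm(K_b')\in K_b'$, formula (4.1) gives
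$$Q_b\le w_b+\max_\pm\|y_\pm(K_b)-y_\pm(K_b')\|\le w_b+C\big(\Omega(K_b)-\Omega(K_b')\big).$$
Telescoping as in Lemma 4.2, we obtain $\sum_bQ_b\le C(R+V)$.

*The loss at the centroid.* Let $X_t=W_K(n_t)\mathbf 1\{\langle n_t,x_t\rangle\le0\}$, so that $X_t\le CP_b$ by (4.2). We claim that $f_t(0)\le9L\,\mathbb E_tX_t$.

If $\nabla f_t(0)=0$, then $f_t(0)=0$ by (3.1). Otherwise $\mathbb E_tX_t\ge a/3$, because the centroid is played with probability at least $\frac13$ and $a$ is the minimal width.

Every $\theta\in e+\frac12\mathbb B$ satisfies $\langle\theta,e\rangle\ge\frac12\ge|\langle\theta,e^\perp\rangle|$. Therefore $\langle e,\nabla h_K(\theta)\rangle\ge\langle e,u_t\rangle-a$, and so $\langle e,y_+\rangle\ge\langle e,u_t\rangle-a$. Likewise, $\langle e,y_-\rangle\le\langle e,u_t\rangle+a$. It follows that the path $[y_-,0]\cup[0,y_+]\subset K$ contains a point $\lambda y$, with $y\in\{y_+,y_-\}$ and $\lambda\in[0,1]$, that differs from $u_t$ by at most $a$ in each coordinate. Thus
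$$f_t(0)\le2La+\int_0^\lambda\langle\nabla f_t(ry),-y\rangle\,dr\le6L\,\mathbb E_tX_t+3L\,\mathbb E_tX_t.$$
In the last step we used that the integrand is at most $LW_K(n_t(ry))$, and is positive only if $\langle n_t(ry),ry\rangle\le0$.

The expected regret of the block is therefore at most $CLd\,\mathbb E(P_b+Q_b)$. Summing over $b$ completes the proof. ∎

**Remark 4.4.**

1. For $d\ge\kappa^{-p}$, the bound of part 2 is $C_pLd\,\mathcal V$. Up to the logarithm and $C_p$, this is what convex losses already cost (Theorem 5.2).
2. The theorem covers the $\Gamma$-weakly smooth losses of [8] with $L=2\Gamma R$. Indeed, if $L_0=\max_{\mathcal X}\|\nabla f_t\|$, then $L_0^2\le\Gamma\cdot2RL_0$.

## 5 Examples and Lower Bounds

In this section $\mathcal X=R\mathbb B$, all delays equal $d$, and the player may know every parameter. The decisions in any $d$ consecutive rounds then do not depend on the losses of those rounds.

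In the proofs we take $R=1$ and allow a Lipschitz constant $L_0$ that is absolute in Section 5.1 and depends on $p$ in Section 5.2. The substitution $f\mapsto(LR/L_0)f(\cdot/R)$ gives the general case.

We use three $C^1$ profiles:

- The Huber function $\phi_a(s)$ equals $s^2/(2a)$ for $|s|\le a$, and $|s|-a/2$ otherwise.
- The well $\omega(r)$ equals $3r^2-2r^3$ on $[0,1]$, and $1$ afterwards. It satisfies $0\le\omega'\le\frac32$, and $r\omega'(r)\ge\omega(r)$ for $r\le\frac34$.
- The cutoff $\chi$ is even and nonincreasing on $[0,\infty)$. It equals $1$ on $[0,\frac12]$ and $0$ on $[1,\infty)$, and $|\chi'|\le3$.

For a function of $z=x-u$, we write $\mathcal Df=\langle\nabla f,z\rangle$. If $f\ge0=f(u)$, then (3.1) reads $\mathcal Df\ge\kappa f$.

### 5.1 A Hidden Plateau

**Proposition 5.1.** *Let $u\in\mathbb B$, $\|n\|=1$, $0<a\le\kappa$ and $\ell=a/(512\kappa)$. With $z=x-u$ and $s=\langle n,z\rangle$, define*
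$$F_{u,n,a}(x)=\phi_a(s)+\ell\,\omega(2\|z\|)+\frac a{16}\Big[1-\chi(s/a)\Big(1-\frac{\|z\|^2}4\Big)\Big].$$
*On $\mathbb B$, this function is $2$-Lipschitz and $\kappa$-quasar-convex with respect to $u$, with minimum $0$. Where $|s|\ge a$ and $\|z\|\ge\frac12$, its gradient is $\operatorname{sign}(s)\,n$ and its value is at least $\ell$.*

*Proof.* Write $F_{u,n,a}=\phi_a(s)+g$. For $\|z\|\le2$, the function $g$ is nondecreasing along rays from $u$, and $0\le g\le\ell+a/16$. Moreover,
$$\mathcal D\phi_a-\phi_a=\min(s^2,a^2)/(2a)\ge0.$$
If $|s|\ge a/2$, this difference is at least $a/8\ge\kappa g$, which gives (3.1).

If $|s|<a/2$, then $g=\ell\omega(2\|z\|)+a\|z\|^2/64$. For $\|z\|\le\frac38$ we have $\mathcal Dg\ge g$. For $\|z\|>\frac38$ we have
$$\mathcal Dg\ge a\|z\|^2/32\ge a\|z\|^2/64+a/512\ge\kappa g.$$

The gradient has norm at most $1+3\ell+\frac3{16}+\frac a{16}\le2$. The last assertion is immediate from the formula. ∎

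The next two theorems are proved for $p=2$. For larger $p$, let the losses depend only on the first two coordinates.

**Theorem 5.2.** *Let $p\ge2$, $T\ge2d$, $v_t\equiv v$ and $V=vT$. The following can be forced by fixed loss sequences satisfying (A1)–(A3).*

1. *If $dv\le R$, every randomized player has $\mathbb ER_T^{NS}\ge cLdV$ on some sequence of convex losses.*
2. *If $dv\le\kappa R$, every deterministic player has $R_T^{NS}\ge cLdV/\kappa$ on some sequence.*

*Proof.* Put $a=dv/2$, and draw $\sigma\in\{\pm\frac12\}$ uniformly. Divide time into cycles of $2d$ rounds, and draw $\xi\in\{\pm a\}$ uniformly and independently in each cycle. During the first $d$ rounds of a cycle the loss is zero, and the designated minimizer moves to $u=(\sigma,\xi)$ at speed at most $v$. It stays there during the last $d$ rounds, which we call active. Leftover rounds have zero loss, so at least $T/4$ rounds are active.

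For part 1, use the loss $\phi_a(x^{(2)}-\xi)$ in active rounds. The decision is independent of the current $\xi$, so its expected loss is at least $a/4$. Some realization of the signs gives the claim.

For part 2, replace this loss by $F_{u,e_2,a}$ in each active round with $|x_t^{(2)}-\xi|\ge a$ and $|x_t^{(1)}-\sigma|\ge\frac12$. By Proposition 5.1, no observed gradient changes. Hence $x_t$ is independent of $(\sigma,\xi)$, and the replacement occurs with probability at least $\frac14$. The expected regret is at least $\frac T{16}\cdot\frac a{512\kappa}$. For a deterministic player, each realization of the signs determines a fixed loss sequence. ∎

The proof of part 2 also applies to a randomized player if the adversary may choose $f_t$ after seeing $x_t$. So the order of moves in Section 4 is necessary for parts 2 and 3 of Theorem 4.3.

We now show that (A3) cannot be replaced by a bound on $V_T$. Hiding a change in a window where the player rarely explores is an idea from switching bandits [3]. Here we must first make every informative decision costly, although the player observes exact gradients.

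**Theorem 5.3.** *Let $p\ge2$, $V\ge6R$ and $T\ge C(V/R)\,d^3\kappa^{-5}$. For every randomized player there is a fixed loss sequence satisfying (A1), (A2) and $V_T\le V$ on which $\mathbb ER_T^{NS}\ge cLdV/\kappa$.*

*Proof.* Set
$$\varphi=\kappa/2,\qquad N=\lceil192d/\kappa^2\rceil,\qquad J=\lceil1/\kappa\rceil,\qquad\eta=\varphi/(8N).$$
We build a random episode of $N$ windows. Each window has $J$ cycles, and each cycle has $N$ blocks of $d$ rounds. The episode thus lasts at most $Cd^3\kappa^{-5}$ rounds.

*The construction.* Fix two unit vectors that form an acute angle with sine $\varphi$. At any time one of them is current. At the start of a cycle, call the current vector $e$ and the other $e'$. Let $n$ be the unit normal to $e$ with $\langle n,e'\rangle=\varphi$. The *calm loss* is $\phi_\eta$ of the distance to the line spanned by the current vector.

Each cycle independently receives a uniform block index $\tau\in\{1,\dots,N\}$ and one of three equally likely types:

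- *Still:* the current vector does not change, and all losses are calm.
- *Silent:* $e'$ becomes current at the start of block $\tau$, and all losses are calm.
- *Active:* the same as silent, except that block $\tau$ has a special loss.

In world $0$, the minimizer is always $1/N$ times the current vector, and the special loss is $\phi_\eta(\langle n,x-e'/N\rangle)$. World $k\in\{1,\dots,N\}$ differs only in window $k$. There, the minimizer is the current vector itself, and the special loss is $F_{e',n,\varphi/2}$. We choose world $0$ with probability $\frac12$ and each other world with probability $\frac1{2N}$.

Since $\|e-e'\|\le\kappa$, the changes of direction contribute at most $NJ\kappa/N+J\kappa\le4$ to the path variation. The two radial jumps contribute at most $2$.

*Informative decisions.* Condition on the player's randomness and on the history before the episode. Call a decision $x$ *exposed* if $|\langle n,x\rangle|>\eta$ or $\|x\|>\frac12$. At an unexposed point, both special losses have gradient $-n$, and the second has value at least $1/2048$.

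In world $0$, let $E_j$ be the event that cycle $j$ is active and its block $\tau$ contains an exposed decision. Given the history before the cycle, let $Z$ be the number of exposed decisions that the player would make if the cycle were still. Up to and including block $\tau$, the decisions are the same for all three types. Hence $E_j$ has conditional probability at most $Z/(3N)$.

Each of these $Z$ decisions is costly in world $0$. If $|\langle n,x\rangle|>\eta$, it costs at least $\eta/2$ when the cycle is still, which has probability $\frac13$. Otherwise $\|x\|>\frac12$ and $|\langle n,x\rangle|\le\varphi/8$, so $x$ is at distance at least $5\varphi/16$ from the line $\mathbb Re'$. It then costs at least $\varphi/4$ when the cycle is silent and $\tau$ is its block, which has probability $\frac1{3N}$. The conditional expected regret of the cycle is therefore at least $\varphi Z/(48N)$.

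Writing $\mathcal R_0$ for the expected regret of the episode in world $0$, we conclude that
$$\sum_j\mathbb P(E_j)\le16\,\mathcal R_0/\varphi.$$

*The regret.* If $\mathcal R_0\ge d/\kappa$, the episode costs at least $d/(2\kappa)$ in expectation. Otherwise the last sum is at most $N/6$. Let $q_k$ be the probability that some $E_j$ occurs in window $k$. The average of the $q_k$ is then at most $\frac16$.

Couple all worlds through the same types and indices $\tau$. If no $E_j$ occurs in window $k$, the player sees the same gradients and makes the same decisions in worlds $0$ and $k$. Each active cycle of that window then costs at least $d/2048$ in world $k$. The number of such cycles is at most $J$ and has mean $J/3$. So the expected regret in world $k$ is at least $dJ(\frac13-q_k)/2048$, and the episode again costs at least $cd/\kappa$.

Finally, concatenate $\lfloor V/6\rfloor$ episodes with independent randomness, and fill the remaining rounds with zero losses. The resulting sequence does not depend on the decisions, so one of its realizations has the required regret. ∎

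### 5.2 Nested Valleys

The next function reveals a coordinate of its minimizer only to a player who has nearly matched all earlier coordinates or has entered a small well. It resembles the chain functions of oracle complexity [2, 7]. Here the chain has only $p$ links, and the difficulty comes from letting their ranges grow doubly exponentially.

**Proposition 5.4.** *Let $h>0$ and $\lambda=\ln(1+4/h^2)$. Assume that $\lambda\ge2$ and $\kappa p\lambda\le\frac12$. Put $H=h\lambda$, $\ell=h/(2\kappa)$ and $\psi(s)=h\ln(1+s^2/h^2)$. For $u\in\mathbb B$ and $z=x-u$, define*
$$g_u(x)=\sum_{i=1}^p\Big[H-\big(H-\psi(z_i)\big)\prod_{j<i}\chi(z_j/H)\Big],\qquad f_u(x)=g_u(x)+\ell\,\omega(\|z\|/\ell).$$
*On $\mathbb B$, the function $f_u$ is $C_p$-Lipschitz and $\kappa$-quasar-convex with respect to $u$, with minimum $0$. Moreover:*

1. *If $|z_i|\ge H$, then $\nabla g_u(x)$ depends only on $z_1,\dots,z_i$.*
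2. *If $\|z\|\ge\ell$, then $\nabla f_u(x)=\nabla g_u(x)$ and $f_u(x)\ge\ell$.*

*Proof.* On $[-2,2]$ we have $0\le\psi\le H$ and $|\psi'|\le1$. Each bracket therefore lies in $[0,H]$, vanishes at $u$, and is nondecreasing along rays from $u$. The partial derivatives of $g_u$ are bounded by $3p$, which gives the Lipschitz bound.

Suppose that some $|z_i|\ge h$, and take the first such $i$. Since $h\le H/2$, the $i$-th bracket equals $\psi(z_i)$ near $z$. Thus
$$\mathcal Df_u\ge z_i\psi'(z_i)=\frac{2hz_i^2}{h^2+z_i^2}\ge h\ge\kappa(\ell+pH)\ge\kappa f_u.$$
Otherwise $g_u=\sum_i\psi(z_i)$ near $z$, and $\|z\|\le2\sqrt p\,\kappa\ell\le\frac34\ell$. As $s\psi'(s)\ge\psi(s)$ for $|s|\le h$, we get $\mathcal Df_u\ge f_u$.

The last two assertions hold because $\chi$, $\chi'$ and $\omega'$ vanish on $[1,\infty)$. ∎

**Theorem 5.5.** *Let $p\ge3$, $k\in\{1,\dots,p-2\}$, $m=2^{p-k-2}$ and*
$$\nu=\max\Big\{d^{1/k},\ \big(d^{m+1}\kappa^{-2}\big)^{1/(mk+m+1)}\Big\}.$$
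*There is $A_p\ge1$, depending only on $p$, with the following property. If $v_t\equiv v\le R(\kappa/(2d))^{A_p}$ and $V=vT\ge A_pR$, then an adaptive adversary obeying (A1)–(A3) forces, for every randomized player,*
$$\mathbb ER_T^{NS}\ge c_pLV\,\frac d{\kappa\,\nu\,\ln(2d/\kappa)}.$$

*Proof.* *Parameters.* Let $Q=\nu^{k+1}/d\ge\nu$, and set
$$N_1=\dots=N_k=\nu,\qquad N_i=Q^{2^{i-k-1}}\quad(k<i<p),\qquad N_p=N_{p-1}=Q^m.$$
This sequence is nondecreasing and satisfies
$$dN_i\le\nu\prod_{j<i}N_j\quad(i>k),\qquad\nu N_p\ge d/\kappa^2.\tag{5.1}$$
Take $h=1/(36pN_p^2)$, and define $\lambda,H,\ell$ as in Proposition 5.4. Since $\nu\le d/\kappa$, we have $h\ge(\kappa/(2d))^{C_p}$ and $2\le\lambda\le C_p\ln(2d/\kappa)$.

If $\kappa p\lambda>\frac12$, the claim follows from part 1 of Theorem 5.2. We may therefore assume that Proposition 5.4 applies.

Let $a_i=HN_i$ and $\mathcal U=\prod_i[-a_i,a_i]$. From $\lambda\le6/\sqrt h$ we get $a_p\le1/\sqrt p$, so $\mathcal U\subset\mathbb B$. For large $A_p$ we also have $dv\le a_1$.

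*An episode.* The adversary draws $u$ uniformly from $\mathcal U$ and moves the minimizer there during $\lceil2\sqrt p\,a_p/v\rceil$ rounds of zero loss. It then repeats the following cycle $M=\lfloor N_p/\nu\rfloor$ times.

1. Use the loss $f_u$ for $d$ active rounds.
2. Define the *level* of a decision $x$ as the first index $i$ with $|x^{(i)}-u_i|\ge H$, or $p$ if there is none. Let $I$ be the largest level among the $d$ decisions.
3. Redraw $u_1,\dots,u_I$ independently and uniformly. Move to the new $u$ during $\lceil2\sqrt p\,a_I/v\rceil$ rounds of zero loss.

The speed never exceeds $v$.

*An auxiliary game.* Condition on the player's randomness and on the history before the episode. Consider first the game in which the player receives $\nabla g_u$ in place of $\nabla f_u$. We claim that, at the start of every cycle, $u$ is uniform on $\mathcal U$ given all earlier gradients and waiting times.

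This is true for the first cycle. If it is true for some cycle, then the $d$ active decisions of that cycle are determined by the conditioning. The event $\{I=i\}$ depends only on $u_1,\dots,u_i$. On this event, so do the $d$ gradients, by Proposition 5.4. The remaining coordinates therefore stay independent and uniform, and Step 3 restores the claim.

It follows that $\mathbb P(I\ge i)\le d/\prod_{j<i}N_j$. By (5.1),
$$\mathbb Ea_I\le a_1+\sum_{i>k}a_i\,\mathbb P(I\ge i)\le pa_1.$$
Since $Ma_1\le a_p$ and $d\le a_1/v$, the expected duration of the episode is at most $C_pa_p/v$. By Markov's inequality, it ends within $T_0=\lceil4C_pa_p/v\rceil$ rounds with probability at least $\frac34$.

Using only the last two coordinates and (5.1), we find that an active decision is within distance $\ell$ of $u$ with probability at most
$$(\ell/a_p)^2\le\frac1{16\kappa^2N_p^2}\le\frac\nu{16dN_p}.$$
The probability that this happens for any of the $Md$ active decisions is at most $\frac1{16}$.

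*The real game.* Until such a decision is made, the real and auxiliary games coincide. Thus, with probability at least $\frac12$, the real episode ends within $T_0$ rounds and costs at least $Md\ell$.

Give each episode exactly $T_0$ rounds, cutting it short or padding it with zero losses. For large $A_p$ we have $T\ge T_0$, so at least $T/(2T_0)$ episodes fit. Since $M\ge a_p/(2a_1)$,
$$\mathbb ER_T^{NS}\ge\frac T{2T_0}\cdot\frac{Md\ell}2\ge c_p\,vT\,\frac{d\ell}{a_1}=c_p\,vT\,\frac d{2\kappa\lambda\nu}.\qquad∎$$

To compare the bounds, fix $p\ge2$, put $A_2=1$, and take $v_t\equiv R(\kappa/(2d))^{A_p}$ and $V\ge A_pR$. Let $\Phi_p(d,\kappa)$ be the minimax expected regret of randomized players against adaptive adversaries, divided by $LV$. Put $\Lambda=\ln(2d/\kappa)$.

**Corollary 5.6.** *In this setting, uniformly in the horizon, the following hold.*

1. *In the plane, $cd\le\Phi_2\le Cd\Lambda$.*
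2. *If $p\ge3$ and $d=1$, then $c_p\Lambda^{-1}\kappa^{-1+2/(2^{p-2}+1)}\le\Phi_p\le C_p\Lambda\kappa^{-1}$.*
3. *If $p\ge8$, $d\ge1/\kappa$ and $k=p-4-\lceil\log_2p\rceil$, then*
$$\frac{c_p}\Lambda\Big(d+\frac{d^{1-1/k}}\kappa\Big)\le\Phi_p\le C_p\Lambda\Big(d+\frac{d^{1-1/p}}\kappa\Big).$$
4. *Let $p\ge3$, $d=\lceil\kappa^{-\beta}\rceil$ and $\kappa\to0$. If $\beta\ge p$, then $\Phi_p/d=\mathcal O(\ln(1/\kappa))$. If $0\le\beta<\max\{\frac12,\,p-2-\lceil\log_2p\rceil\}$, then $\Phi_p/d$ grows at least as a positive power of $1/\kappa$.*

*Proof.* The upper bounds come from Theorem 4.3, since $\mathcal V\le C_pV\Lambda$. Theorem 5.2 gives $\Phi_p\ge cd$. The other lower bounds come from Theorem 5.5, as follows.

For part 2, take $k=1$.

For part 3, we have $m\ge3k$. Hence $(m+3)/(mk+m+1)\le1/k$, and so $\nu=d^{1/k}$.

For part 4, we have $\nu=\mathcal O(\kappa^{-\alpha})$ with
$$\alpha=\max\Big\{\frac\beta k,\ \frac{\beta(m+1)+2}{mk+m+1}\Big\},$$
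and it suffices to make $\alpha<1$. If $\beta<\frac12$, take $k=1$. Otherwise take $k=p-2-\lceil\log_2p\rceil>\beta$, for which $m\ge k+1$. ∎

## 6 Conclusions and Future Work

The product $LdV_T/\kappa$ found by Lara and Vega is a true barrier, already in the plane, in three situations: the player is deterministic, the adversary sees the current decision, or only the total variation is known over a long horizon. With randomization and per-round drift bounds, the barrier can be broken in fixed dimension. Non-convexity then costs at most a logarithmic factor in the plane, and in dimension $p$ once $d\ge\kappa^{-p}$.

Several questions remain open. For $p\ge3$ our bounds do not match exactly: the exponent of the critical delay is located only up to an additive $\log_2p+3$. Theorem 5.5 uses an adaptive adversary, and we do not know whether it holds for fixed loss sequences. Our constants grow at least exponentially with $p$, and we have not studied the computational cost of Algorithm 1. Finally, the algorithm normalizes the gradients, so the noisy and zeroth-order feedback treated in [8] would need a further argument.
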